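# When do maximality and E-admissibility agree in multi-label problems?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask which sets of probabilities make maximality and E-admissibility return the same predictions under the Hamming loss. Agreement was known for imprecise binary relevance models. We give a complete answer for classes of models closed under averaging and under applying a model to arbitrary labels. The two rules agree throughout such a class exactly when every set of label marginals is a bisubmodular polytope. Otherwise, the class contains models for which maximality keeps every vector and E-admissibility keeps an exponentially small fraction. We also prove a complexity dichotomy: maximal predictions can be listed with polynomial delay when lower expected partial Hamming losses are supermodular, and testing maximality is coNP-complete in every other class. For models estimated from set-valued observations, the two boundaries coincide, and the well-behaved observations are exactly the delta-matroids.

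**Keywords:** multi-label, imprecise probabilities, maximality, E-admissibility, bisubmodularity, delta-matroids

## 1. Introduction

A multi-label classifier decides which of $m$ labels are relevant to an instance. When the available information only supports a set of probability distributions, called a credal set, a skeptical classifier returns a set of label vectors. Two rules are commonly used to build it [22]. E-admissibility keeps the vectors that are optimal for some distribution in the set. Maximality keeps those that no single competitor beats for all these distributions. The maximal set contains the E-admissible set, and is usually regarded as a cheaper substitute for it.

Carranza Alarcón and Destercke [5] studied both rules for the Hamming loss, following the label-wise approximation of [9]. They obtained the maximal set of an arbitrary credal set from $3^m-1$ lower expectations, and doubted that a polynomial procedure exists. For the imprecise binary relevance model, they showed that the prediction is a partial vector, that the two rules agree, and that inference is easy.

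Our goal is to find how far each of these three properties extends. A single credal set may have them by accident. We therefore consider classes closed under two routine operations: applying a model to some of the labels, and averaging models. Averaging occurs in ensembles, in contamination models and in estimates from set-valued data. Our contributions are the following:

1. a description of the credal sets for which the rules agree after any contamination by a precise distribution (Proposition 1);
2. the unique largest closed class whose predictions are partial vectors (Proposition 2);
3. the unique largest closed class on which the rules agree, with an exponential gap in every class not contained in it (Proposition 3);
4. a dichotomy between polynomial time and coNP-completeness for maximality (Proposition 5);
5. a single criterion for both agreement and tractability with set-valued observations (Corollary 7).

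The two rules are known to agree on convex sets of decisions [18], which does not cover a finite set of predictions. Vu et al. [23] characterise them for linear objectives when the focal sets of a belief function are Cartesian products, which corresponds to our smallest class. General algorithms for maximality are compared in [17], and the rank loss is treated in [6]. In multiobjective optimisation, maximal and E-admissible decisions correspond to weakly efficient and supported solutions. In that literature, dominance is already hard for two linear objectives over the cube [10], and agreement is known for some bi-objective problems with matroid-like structure [11, 12].

Our positive results apply the classical theory of bisubmodular functions and delta-matroids [1–4, 7]. The main new content lies in the converses. They are in the spirit of the maximal domain theorem for gross substitutes [13] and of the dichotomies for valued constraints [8, 21]. A characterisation of bisubmodular polyhedra by a different optimality property appears in [19].

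Section 2 sets the notation. Section 3 studies agreement, Section 4 complexity, and Section 5 set-valued observations. Proofs are given in Appendix A.

## 2. Preliminaries

### 2.1. Multi-label problem

We code relevant labels by $1$ and irrelevant ones by $-1$, so that the output space is $\mathcal Y=\{-1,1\}^m$. A *partial vector* is an element $a$ of $\{-1,0,1\}^m$, where $0$ means abstention. When used as a prediction, it stands for the set of its completions. For $I\subseteq[m]=\{1,\dots,m\}$, the partial vector $y_I$ equals $y$ on $I$ and $0$ elsewhere. The unit vectors are $e_1,\dots,e_m$.

For a partial vector $a$ and $w\in\mathbb R^m$, we write $a\preceq w$ if $a_iw_i>0$ whenever $a_i\ne0$. The orthant of $y\in\mathcal Y$ is $O_y=\{w: y_iw_i\ge0\text{ for all }i\}$.

The partial Hamming loss of [5] is $\ell_H^*(a,y)=|\{i:a_i=-y_i\}|$. For $a\in\mathcal Y$, it is the Hamming loss.

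### 2.2. Skeptic inferences with distribution sets

**Marginal sets.** A credal set $\mathcal P$ is a nonempty closed convex set of distributions on $\mathcal Y$. Its *marginal set* and the support function of that set are
$$K=\{\mathbb E_P[Y]:P\in\mathcal P\}\subseteq[-1,1]^m,\qquad H(w)=\max_{x\in K}w\cdot x .$$
The function $H$ is sublinear. The lower expectations used in [5] are its values on partial vectors, up to an affine change:
$$\underline{\mathbb E}[\ell_H^*(y_I,\cdot)]=\tfrac12\big(|I|-H(y_I)\big).$$

**Definition 1.** A vector is *E-admissible* if it minimises the expected Hamming loss, possibly with ties, for some $P\in\mathcal P$. It is *maximal* if no vector has a strictly smaller expected loss for every $P\in\mathcal P$. The two prediction sets are denoted by $\hat{\mathbb Y}^E$ and $\hat{\mathbb Y}^M$.

The *outer approximation* $\hat{\mathfrak y}$ of [9] is the partial vector that predicts a value for a label when that value has lower probability above $1/2$, and abstains otherwise.

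**Lemma 1.** *For every $y\in\mathcal Y$:*

1. *$y\in\hat{\mathbb Y}^E$ if and only if $H(w)\ge0$ for all $w\in O_y$;*
2. *$y\in\hat{\mathbb Y}^M$ if and only if $H(a)\ge0$ for all $a\preceq y$;*
3. *$y\in\hat{\mathfrak y}$ if and only if $H(y_ie_i)\ge0$ for all $i$.*

*Hence $\hat{\mathbb Y}^E\subseteq\hat{\mathbb Y}^M\subseteq\hat{\mathfrak y}$. Moreover, $\hat{\mathfrak y}$ is the smallest partial vector containing $\hat{\mathbb Y}^E$.*

The second and third items restate results of [5, 9].

**Mixtures.** A *binary relevance model* is the convex hull of the product distributions whose marginals lie in given intervals. Its marginal set is a box. The mixture of credal sets $\mathcal P_t$ with weights $\lambda_t\geq 0$ summing to one is $\{\sum_t\lambda_tP_t:P_t\in\mathcal P_t\}$. Its support function is $\sum_t\lambda_tH_t$.

**Definition 2.** Let $\mathcal F$ be a family of credal sets, called *templates*, each on its own number of labels. A *copy* of a template on $k$ labels is specified by a tuple $s$ of $k$ distinct labels of $[m]$, its *scope*. It consists of all distributions on $\mathcal Y$ whose marginal on $s$ belongs to the template. The class $\mathrm{Mix}(\mathcal F)$ contains all finite mixtures, for all $m$, of binary relevance models and copies of templates.

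If the template has support function $h$, the copy has support function $h(w_s)+\sum_{i\notin s}|w_i|$, where $w_s$ lists the coordinates of $w$ in the scope.

**Example 1.** Take three labels and two equally weighted observations. The first says that the three labels are equal. The second says that label 1 is irrelevant and that labels 2 and 3 differ. The resulting mixture has
$$2H(w)=|w_1+w_2+w_3|+|w_2-w_3|-w_1 .$$
This is nonnegative on partial vectors: when $w_1=1$, the two absolute values are integers of opposite parity. All eight vectors are therefore maximal. Since $H(2,-1,-1)=-1$, the vector $(1,-1,-1)$ is not E-admissible.

## 3. Agreement of skeptic inferences for the Hamming loss

### 3.1. General case

In Example 1, the direction that exposes a bad prediction cannot be assembled from partial vectors without increasing $H$. Let us say that a sublinear function $G$ *splits at* $w$ if there are partial vectors $a\preceq w$ and coefficients $\mu_a>0$ with
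$$w=\sum_a\mu_aa,\qquad G(w)=\sum_a\mu_aG(a).$$

**Proposition 1.** *For a credal set $\mathcal P$, the following are equivalent:*

1. *$\hat{\mathbb Y}^E=\hat{\mathbb Y}^M$ for every mixture of $\mathcal P$ with a single distribution;*
2. *$H$ splits at every $w\in\mathbb R^m$;*
3. *for every $J\subseteq[m]$, the projection of $K$ on $\mathbb R^J$ is defined by the inequalities $a\cdot x\le H(a)$, where $a$ ranges over the partial vectors supported in $J$.*

**Example 2.** Let $\mathcal P$ be defined by bounds on the probabilities $P(Y_i=1)$ and by comparisons $P(Y_i=1)\ge P(Y_j=1)$. Then $K=\{x:Ax\le b\}$ with $A$ totally unimodular.

Given $w$, choose $\nu\ge0$ with $A^\top\nu=w$ and $b\cdot\nu=H(w)$. The vector $(\nu,w)$ lies in the kernel of the totally unimodular matrix $[A^\top,-I]$. It is therefore a positive combination of kernel vectors $(\nu^t,a^t)$ with entries in $\{-1,0,1\}$ and signs conforming to its own. Since $H(a^t)\le b\cdot\nu^t$, the function $H$ splits at $w$, and the two rules agree.

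### 3.2. Mixtures and exchange sets

The property in Proposition 1 does not survive mixing. Three stronger or related properties do.

**Definition 3.** A credal set is

- a *box set* if $K$ is a product of intervals;
- an *exchange set* if $K$ is a polytope whose edges are all parallel to vectors $e_i$ or $e_i\pm e_j$;
- *supermodular* if $I\mapsto\underline{\mathbb E}[\ell_H^*(y_I,\cdot)]$ is supermodular for every $y\in\mathcal Y$, that is, if $I\mapsto H(y_I)$ is submodular for every $y$.

The marginal sets of exchange sets are known as bisubmodular polytopes, or generalized permutohedra of type B [2, 4]. A *chamber* is a cone
$$\{w:\sigma_1w_{\pi(1)}\ge\dots\ge\sigma_mw_{\pi(m)}\ge0\},$$
where $\pi$ is a permutation and $\sigma\in\{-1,1\}^m$. The next lemma collects standard facts.

**Lemma 2.** *A credal set is an exchange set if and only if $H$ is linear on every chamber. In that case, $H$ splits everywhere. Box sets are exchange sets, and exchange sets are supermodular. All three properties are preserved by copies and mixtures.*

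We first identify the classes that keep the simple output of binary relevance.

**Proposition 2.** *The set $\hat{\mathbb Y}^M$ is a partial vector for every member of $\mathrm{Mix}(\mathcal F)$ if and only if every template is a box set. The same holds for $\hat{\mathbb Y}^E$.*

Agreement of the two rules extends much further. The following is our first main result.

**Proposition 3.** *If every template is an exchange set, then $\hat{\mathbb Y}^E=\hat{\mathbb Y}^M$ for every member of $\mathrm{Mix}(\mathcal F)$. If some template on $k$ labels is not an exchange set, then:*

1. *the rules disagree for a mixture, on at most $k+4$ labels, of one distribution and at most four copies of that template;*
2. *for every $m$, with $r=\lfloor m/(k+4)\rfloor$, some member of $\mathrm{Mix}(\mathcal F)$ on $m$ labels satisfies*
$$\hat{\mathbb Y}^M=\mathcal Y,\qquad |\hat{\mathbb Y}^E|\le\big(1-2^{-k-4}\big)^r\,2^m,$$
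*and has a maximal vector at Hamming distance at least $r$ from every E-admissible vector.*

No polyhedrality is assumed of the templates. The proposition shows that there is no intermediate behaviour: on a closed class, maximality is either an exact substitute for E-admissibility or, in the worst case, an exponentially poor one.

**Example 3.** Consider the Wasserstein ball of radius $\rho$, for the Hamming distance, around a distribution with mean $\hat x$. Its marginal set is
$$K=\{x\in[-1,1]^m:\|x-\hat x\|_1\le2\rho\}.$$
Indeed, moving the $i$th mean by $t$ requires changing label $i$ with probability at least $|t|/2$, and changing each label in one direction only attains this bound.

To maximise $w\cdot x$, one spends the budget on the labels in order of decreasing $|w_i|$. The maximiser depends only on the chamber, so the ball is an exchange set. Both rules return $\{y:\sum_i\max(0,-y_i\hat x_i)\le2\rho\}$, which is generally not a partial vector. They still agree on any mixture of such balls.

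The imprecise probability trees of [5] behave differently. They give, for each label, an interval for its probability conditional on each assignment of the preceding labels.

**Proposition 4.** *An imprecise probability tree whose intervals all lie in $(0,1)$ is an exchange set only if it is a box set.*

Thus, among such trees, the agreement that survives mixing is limited to those for which the outer approximation is already exact.

## 4. Complexity of skeptic inferences with mixtures

For a supermodular credal set, the second test of Lemma 1 is a submodular minimisation. Such a problem can be solved with polynomially many evaluations and arithmetic operations [20]. The next lemma shows that maximal vectors can also be built one label at a time.

**Lemma 3.** *Let $\mathcal P$ be supermodular. Let $a$ be a partial vector with $a_j=0$ such that $H(b)\ge0$ for all $b\preceq a$. Then $a+e_j$ or $a-e_j$ has the same property.*

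**Algorithm 1** (maximal vectors of a supermodular credal set). Call $\mathrm{Visit}(0,0)$, where $\mathrm{Visit}(a,j)$ does the following.

1. If $j=m$, output $a$ and return.
2. For each $a'\in\{a+e_{j+1},\,a-e_{j+1}\}$, compute $\min_{b\preceq a'}H(b)$. If it is nonnegative, call $\mathrm{Visit}(a',j+1)$.

By Lemma 3, every call leads to an output. The algorithm thus uses polynomially many lower expectations per maximal vector. Our second main result shows that supermodularity is the exact boundary of tractability.

**Proposition 5.** *Let $\mathcal F$ be a finite family of templates whose marginal sets are rational polytopes. Members of $\mathrm{Mix}(\mathcal F)$ are given by their scopes and their rational weights and intervals.*

1. *E-admissibility of a vector can always be tested in polynomial time.*
2. *If every template is supermodular, then one can test in polynomial time whether a vector is maximal, and whether $\hat{\mathfrak y}=\hat{\mathbb Y}^M$. Algorithm 1 lists $\hat{\mathbb Y}^M$ with polynomial delay.*
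3. *Otherwise, both tests of item 2 are coNP-complete. Under the exponential time hypothesis, neither can be done in time $2^{o(m)}$ times a polynomial in the input size.*

**Remark 1.** Item 3 confirms the doubt expressed in [5, Remark 3] for every such class outside the supermodular one. In those classes, the usual ordering of the two rules is reversed, since E-admissibility is the easier one to test.

**Remark 2.** Item 3 is not a direct instance of the dichotomy for Boolean valued constraints [8]. Maximality only asks whether the all-zero assignment is optimal, so variables cannot be pinned to one and arbitrary thresholds are unavailable. The proof replaces both by a switch variable, built from the sublinearity of the template.

**Remark 3.** On two labels, submodularity follows from sublinearity. Mixtures of copies of two-label templates are therefore always tractable. Such a template need not be an exchange set, so the boundaries in Propositions 3 and 5 differ in general.

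## 5. Skeptic inferences with set-valued observations

A set-valued observation is a nonempty set $A\subseteq\mathcal Y$ known to contain the true vector. Let $\mathcal P_A$ be the set of distributions supported on $A$, whose marginal set is $\operatorname{conv}A$. A data set $A_1,\dots,A_N$ gives the credal set $\frac1N\sum_n\mathcal P_{A_n}$ of its empirical belief function.

**Definition 4** ([3, 7]). The set $A$ is a *delta-matroid* if the following holds. For all $u,v\in A$ and every $i$ with $u_i\ne v_i$, there is $j$ with $u_j\neq v_j$, possibly $j=i$, such that flipping the labels of $\{i,j\}$ in $u$ gives an element of $A$.

**Proposition 6.** *The following are equivalent: $A$ is a delta-matroid; $\mathcal P_A$ is an exchange set; $\mathcal P_A$ is supermodular.*

The first equivalence is classical [4]. The second makes our two boundaries coincide.

**Corollary 7.** *Fix finitely many observation types $A\subseteq\{-1,1\}^k$, where $k$ may depend on the type. Consider data sets made of partial vectors and of observations of these types on arbitrary scopes, the other labels being unobserved.*

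1. *If every type is a delta-matroid, the two rules agree on every data set, and their common prediction can be listed with polynomial delay.*
2. *Otherwise, the exponential gap of Proposition 3 and the hardness statements of Proposition 5 hold for these data sets.*

**Example 4.** The following observations are delta-matroids:

- a vector with missing labels;
- any constraint on two labels;
- a lower and an upper bound on the number of relevant labels in a group, such as "at least one" or "at most one".

They can be combined freely in a data set.

In contrast, a parent label with two children, $A=\{y:y_1\ge y_2,\ y_1\ge y_3\}$, is not a delta-matroid. To see this, take $u=(1,1,1)$, $v=-u$ and $i=1$. One observation of this type satisfies Proposition 1 by Example 2. Allowing many of them, on arbitrary scopes, makes maximality coNP-complete.

## 6. Conclusion and discussion

The three properties of imprecise binary relevance proved in [5] extend to three nested classes.

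| Property throughout $\mathrm{Mix}(\mathcal F)$ | Exact condition on templates | Exact condition on observations |
|---|---|---|
| Predictions are partial vectors | box set | partial vector |
| Maximality equals E-admissibility | exchange set | delta-matroid |
| Maximality is polynomial (if $\mathrm P\ne\mathrm{NP}$) | supermodular | delta-matroid |

These are worst-case statements about classes in which templates may be placed on any labels. Restricting the scopes can give further well-behaved models, as Example 2 shows. We also leave open whether, in the hard classes, the maximal set can be listed in time polynomial in the sizes of the input and output.

## Appendix A. Result proofs

**Proof of Lemma 1.** Under a distribution with mean $x$, the expected loss of $y$ is $(m-y\cdot x)/2$. Flipping the labels of $I$ increases it by $y_I\cdot x$. The flipped vector thus dominates $y$ exactly when $H(y_I)<0$, which gives item 2.

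The vector $y$ is optimal for $x$ exactly when $x\in O_y$. If $K$ meets $O_y$, then $H\ge0$ on $O_y$. Otherwise, strict separation gives $w$ with $H(w)<\inf_{x\in O_y}w\cdot x$. The infimum is finite, so $w\in O_y$ and the infimum is $0$. This gives item 1.

Item 3 restates the definition of $\hat{\mathfrak y}$. Finally, if $H(\sigma e_i)\ge0$ with $\sigma=\pm1$, then some $x\in K$ has $\sigma x_i\ge0$. Some vector that is optimal for $x$ has $i$th label $\sigma$, which gives the last assertion. ∎

The next proofs use two intermediate results, together with the following observation.

> $(\star)$ If $w=\sum_a\mu_aa$ with $\mu_a>0$ and $H(w)=\sum_a\mu_aH(a)$, then every maximiser $x\in K$ of $w\cdot x$ satisfies $a\cdot x=H(a)$ for each $a$ in the sum.

Indeed, the inequalities $a\cdot x\le H(a)$ add up to an equality.

**Lemma 4.** *Let $G$ be sublinear and $w\in O_y$. If $G$ does not split at $w$, there is $\theta\in\mathbb R^m$ such that $G(a)+\theta\cdot a\ge0$ for all $a\preceq y$, while $G(w)+\theta\cdot w<0$.*

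*Proof.* Minimise $\sum_{a\preceq y}\mu_aG(a)$ over $\mu\ge0$ subject to $\sum_a\mu_aa=w$. This linear program is feasible, and its value is at least $G(w)$. Since all the vectors lie in $O_y$, a feasible solution only uses vectors $a\preceq w$. The value therefore exceeds $G(w)$. By duality, there is $\theta$ with $-\theta\cdot a\le G(a)$ for all $a\preceq y$ and $-\theta\cdot w>G(w)$. ∎

**Lemma 5.** *Let $y\in\mathcal Y$ and*
$$G(w)=\sum_tc_t\,h_t(w_{s_t})+\theta\cdot w,$$
*where the $h_t$ are support functions of templates, the $s_t$ are scopes and $c_t>0$. There is a mixture of the corresponding copies and one binary relevance model such that:*

1. *$H=\kappa G$ on $O_y$, for some $\kappa>0$;*
2. *$H(a)\ge0$ for every partial vector $a\notin O_y$.*

*For rational data, the mixture can be computed in polynomial time. If item 2 is not required, the binary relevance model can be a single distribution.*

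*Proof.* Put $n_i=\sum_{t:\,i\notin s_t}c_t$, and let $\Lambda$ be an integer at least $\|\theta\|_1+\sum_tc_t|s_t|$. Then $\Lambda$ bounds $|G|$ on partial vectors. Let $B$ be the box whose $i$th interval has centre $\theta_i-(n_i+\Lambda)y_i$ and half-width $\Lambda$.

Adding the support function of $B$ to those of the copies, weighted by $c_t$, gives
$$G(w)+\sum_i(n_i+\Lambda)\big(|w_i|-y_iw_i\big).$$
This equals $G$ on $O_y$ and is nonnegative on partial vectors outside $O_y$.

Choose $R>0$ with $B\subseteq[-R,R]^m$. Then $B/R$ is the marginal set of a binary relevance model. Use the weights $\kappa R$ and $\kappa c_t$, where $\kappa=1/(R+\sum_tc_t)$. Taking $\Lambda=0$ instead proves the last assertion. ∎

**Proof of Proposition 1.**

*1 implies 2.* Suppose that $H$ does not split at some $w$, and choose $y$ with $w\in O_y$. Lemmas 4 and 5 give a mixture of $\mathcal P$ with one distribution in which $y$ is maximal and not E-admissible.

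*2 implies 1.* Mixing with a distribution scales $H$ and adds a linear function, so it preserves splitting. If $y$ is not E-admissible, the support function is negative at some $w\in O_y$. By splitting, it is negative at some $a\preceq w$. As $a\preceq y$, the vector $y$ is not maximal.

*2 implies 3.* If $x\in\mathbb R^J$ satisfies the stated inequalities, splitting gives $w\cdot x\le H(w)$ for every $w$ supported in $J$. Hence $x$ belongs to the projection. The reverse inclusion is immediate.

*3 implies 2.* We use induction on the size of the support $J$ of $w$, the case $w=0$ being trivial. Duality for the projection on $\mathbb R^J$ gives
$$w=\sum_{a\in D}\mu_aa,\qquad H(w)=\sum_{a\in D}\mu_aH(a),$$
where $\mu_a>0$ and $D$ is a set of nonzero partial vectors supported in $J$. By $(\star)$, the elements of $D$ have a common maximiser, so $H$ is linear on the cone $N$ that they generate.

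Let $O$ be the closed orthant of $\mathbb R^J$ containing $w$. Write $w$ as a sum of vectors $u$ on extreme rays of the pointed cone $N\cap O$. Then $H(w)=\sum_uH(u)$, and it suffices to split $H$ at each $u$.

If $u$ has support smaller than $J$, apply the induction hypothesis. Otherwise, take $a\in D$ with a positive coefficient in a representation of $u$. For small $\eta>0$, both $u+\eta a$ and $u-\eta a$ lie in $N\cap O$. By extremality, $u$ is a positive multiple of $a$ or $-a$, so $H$ splits at $u$. ∎

**Proof of Lemma 2.** Suppose that $\mathcal P$ is an exchange set. A vector in the interior of a chamber is orthogonal to no edge of $K$, so it has a unique maximiser. This maximiser is locally constant, hence constant on the interior of the chamber. Thus $H$ is linear on the chamber.

Conversely, suppose that $H(w)=w\cdot x_C$ on each chamber $C$. Then $x_C$ is the unique maximiser for $w$ in the interior of $C$, and $K$ is the convex hull of the points $x_C$. The vectors exposing an edge of direction $d$ form a nonempty relatively open subset of $d^\perp$, on which $H$ is not differentiable. That subset must lie in the union of the hyperplanes $w_i=0$ and $w_i=\pm w_j$. Hence $d^\perp$ is one of these hyperplanes.

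Every $w$ is a nonnegative combination of the generators of a chamber containing it. These generators are partial vectors, and those with positive coefficients satisfy $a\preceq w$. So $H$ splits at $w$.

The vectors $y_{I\cap J}$ and $y_{I\cup J}$ lie in a common chamber. Therefore
$$H(y_{I\cap J})+H(y_{I\cup J})=H(y_I+y_J)\le H(y_I)+H(y_J),$$
which proves that $\mathcal P$ is supermodular.

The edges of a box are parallel to the axes, so box sets are exchange sets. The closure properties follow from the formulas for the support functions of copies and mixtures. ∎

**Proof of Proposition 2.** If $K$ is a box, then $H(w)=\sum_iH(w_ie_i)$. Lemma 1 then gives $\hat{\mathbb Y}^E=\hat{\mathbb Y}^M=\hat{\mathfrak y}$. With Lemma 2, this proves sufficiency.

Suppose that a template with support function $h$ is not a box set. Its marginal set misses a corner of its bounding box, so $h(y)<\sum_ih(y_ie_i)$ for some sign vector $y$. Apply Lemma 5 to
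$$G(w)=h(w)-\sum_iy_i\,h(y_ie_i)\,w_i .$$
In the resulting mixture, $H(y_ie_i)=0$ for all $i$ and $H(y)<0$. Thus $y\in\hat{\mathfrak y}\setminus\hat{\mathbb Y}^M$. By the last assertion of Lemma 1, neither prediction set is a partial vector. ∎

**Proof of Proposition 3.** The positive statement follows from Lemma 2 and Proposition 1. Now let $h$ be the support function of a template on $k$ labels that is not an exchange set.

*Step 1: a sum $G_0$ of at most four terms $h(w_s)$, on at most $k+4$ labels, fails to split.*

If $h$ itself fails to split somewhere, take $G_0=h$. Otherwise, its marginal set is a polytope by Proposition 1. This polytope has an edge whose direction $d$ is parallel to no $e_i$ and no $e_i\pm e_j$.

Let $U$ be the set of vectors exposing this edge. It is nonempty and relatively open in $d^\perp$. Applying $(\star)$ to both endpoints of the edge gives:

> $(\star\star)$ If $w\in U$, $w=\sum_a\mu_aa$ with $\mu_a>0$, and $h(w)=\sum_a\mu_ah(a)$, then $a\cdot d=0$ for every $a$ in the sum.

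The vector $d$ has at least two nonzero coordinates, and we may assume $d_1d_2\ne0$. We can therefore choose $w\in U$ with $w_1\ne0$.

Suppose that $d_1$ and $d_2$ are the only nonzero coordinates, so that $|d_1|\ne|d_2|$. A splitting of $h$ at $w$ contains a partial vector $a$ with $a_1\ne0$. Then $a\cdot d\ne0$, contradicting $(\star\star)$. We may thus assume that $d_3\ne0$ as well.

We now overlap copies so that one coordinate must be rounded consistently at three different values, an idea close to the rounding schemes of [15]. Take the $k+4$ labels
$$\alpha_0,\alpha_1,\alpha_2,\quad\beta_0,\beta_1,\quad\gamma_1,\gamma_2,\quad\omega_4,\dots,\omega_k .$$
Let $G_0$ be the sum of $h$ over the four scopes
$$(\alpha_p,\beta_q,\gamma_{p+q},\omega_4,\dots,\omega_k),\qquad(p,q)\in\{(0,1),(1,0),(1,1),(2,0)\}.$$
For $\eta>0$, define a vector $W$ by
$$W_{\alpha_p}=w_1+\frac{\eta p}{d_1},\qquad W_{\beta_q}=w_2+\frac{\eta q}{d_2},\qquad W_{\gamma_l}=w_3-\frac{\eta l}{d_3},\qquad W_{\omega_j}=w_j .$$
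The restriction of $W$ to each scope is orthogonal to $d$. For small $\eta$, each restriction belongs to $U$, and the three numbers $W_{\alpha_p}$ have the sign of $w_1$.

Suppose that $G_0$ splits at $W$. Each of its four terms is sublinear, so the splitting equality holds term by term. By $(\star\star)$, every $a$ in the splitting is orthogonal to $d$ on each scope.

Subtract the equations for $(1,0)$ and $(0,1)$, and then those for $(2,0)$ and $(1,1)$. We obtain
$$d_1(a_{\alpha_1}-a_{\alpha_0})=d_2(a_{\beta_1}-a_{\beta_0})=d_1(a_{\alpha_2}-a_{\alpha_1}).$$
So $a_{\alpha_0},a_{\alpha_1},a_{\alpha_2}$ is an arithmetic progression. Since $a\preceq W$, its terms lie in the two-element set $\{0,\operatorname{sign}w_1\}$, and it is constant. Summing over the splitting gives $W_{\alpha_0}=W_{\alpha_1}$, a contradiction.

*Step 2: the gap.*

Let $W$ be a point at which $G_0$ does not split, and choose $y^0$ with $W\in O_{y^0}$. Lemma 4 gives $\theta$ such that $G_1(w)=G_0(w)+\theta\cdot w$ is nonnegative on all $a\preceq y^0$ and negative at $W$. Lemmas 5 and 1 now prove item 1.

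For item 2, place $G_1$ on each of $r$ disjoint blocks of labels, and let $G$ be the sum. Let $y$ equal $y^0$ on every block and $1$ on the remaining labels. In the mixture given by Lemma 5, $H$ is nonnegative on all partial vectors, so $\hat{\mathbb Y}^M=\mathcal Y$.

Suppose that $y'$ agrees with $y$ on some block. The vector equal to $W$ on that block and to $0$ elsewhere lies in $O_y\cap O_{y'}$, and $H$ is negative there. Thus $y'$ is not E-admissible.

Every E-admissible vector therefore differs from $y$ in each of the $r$ blocks. Each block has at most $k+4$ labels, and both bounds follow. ∎

**Proof of Proposition 4.** Parametrise the distributions by the conditional probabilities chosen at the nodes. Let $w$ expose an edge of $K$.

Every node is reached with positive probability. By backward induction, a choice of parameters maximises $w\cdot x$ exactly when each parameter is optimal against the optimal values of its two subtrees. The optimal choices therefore form a product of intervals.

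The mean $x$ is not constant on this product. Hence there are two optimal choices that differ at a single node and have different means. Say that this node decides label $i$. The difference of the means is proportional to a vector whose coordinates are $0$ before $i$ and $2$ at $i$. Its later coordinates are differences of two conditional means in $(-1,1)$, so they have absolute value less than $2$.

Consequently, no edge is parallel to a vector $e_i\pm e_j$. If the tree is an exchange set, all edges are parallel to the axes. As in the proof of Lemma 2, $H$ is then linear on every orthant. So $H(y)=\sum_iH(y_ie_i)$ for every $y$, and $K$ contains all corners of its bounding box. ∎

**Proof of Lemma 3.** Otherwise, there are $b,c\preceq a$ with $H(b+e_j)<0\le H(b)$ and $H(c-e_j)<0\le H(c)$. Submodularity gives
$$H(a+e_j)-H(a)\le H(b+e_j)-H(b)<0,$$
$$H(a-e_j)-H(a)\le H(c-e_j)-H(c)<0.$$
Adding these inequalities contradicts the convexity of $H$. ∎

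**Proof of Proposition 5.** The set $K$ is a weighted Minkowski sum of explicitly given polytopes. Hence $H$ can be evaluated in polynomial time, and deciding whether $K$ meets $O_y$ is a linear program of polynomial size. This proves item 1.

*Item 2.* The mixture is supermodular by Lemma 2, so maximality is tested by one submodular minimisation. Algorithm 1 outputs exactly the maximal vectors by Lemma 1. By Lemma 3, it performs $O(m)$ minimisations before the first output, between consecutive outputs, and after the last one.

Let $J$ be the set of labels on which $\hat{\mathfrak y}$ abstains. For $i\notin J$, we have $\hat{\mathfrak y}_ix_i>0$ throughout $K$, so adding $\hat{\mathfrak y}_ie_i$ to a partial vector increases $H$. Therefore $\hat{\mathfrak y}=\hat{\mathbb Y}^M$ exactly when $H(a)\ge0$ for all partial vectors $a$ supported in $J$.

By [1], a function $F$ on $\{-1,0,1\}^J$ is bisubmodular if and only if it is submodular in each orthant and satisfies $F(a+e_j)+F(a-e_j)\ge2F(a)$ whenever $a_j=0$. The restriction of $H$ has both properties. Bisubmodular functions can be minimised in polynomial time [16], which proves item 2.

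*Item 3.* Both tests are in coNP, since a suitable partial vector with $H(a)<0$ certifies a negative answer. For hardness, we reduce from Independent Set.

Choose a template $h$ on $k$ labels and a sign vector $\sigma$ such that $f(I)=h(\sigma_I)$ is not submodular. We have $f(\emptyset)=0$, and $f$ is subadditive on disjoint sets. Let $T$ be an inclusion-minimal set such that $f$ is not submodular on the subsets of $T$. By minimality, we can write $T$ as a disjoint union $S\cup\{i,j\}$ with
$$\delta=f(T)-f(S\cup\{i\})-f(S\cup\{j\})+f(S)>0 .$$
Subadditivity implies $S\ne\emptyset$.

Call $U\subsetneq T$ *inseparable* if $|U|\ge2$ and $f(U)<f(A)+f(U\setminus A)$ for all $\emptyset\ne A\subsetneq U$. Let $\Gamma$ be the graph on $T$ that joins two distinct elements when they lie in a common inseparable set.

*Claim 1: the graph $\Gamma$ is connected.*

Suppose that $T$ has a partition into nonempty sets $A,B$ with no edge between them. Put $g(U)=f(U\cap A)+f(U\cap B)$. By minimality of $T$, the function $g$ is submodular on the subsets of $T$. By subadditivity, $f\le g$.

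We show by induction on $|U|$ that $f(U)=g(U)$ for $U\subsetneq T$. This is clear if $U\subseteq A$ or $U\subseteq B$. Otherwise, $U$ is not inseparable, so it has a partition into nonempty sets $U_1,U_2$ with
$$f(U)=f(U_1)+f(U_2)=g(U_1)+g(U_2)\ge g(U)\ge f(U).$$
It follows that $\delta\le g(T)-g(S\cup\{i\})-g(S\cup\{j\})+g(S)\le0$, a contradiction.

*Claim 2: for each inseparable $U$, there is a rational vector $\xi\in\mathbb R^U$ such that $f(A)-\sum_{r\in A}\xi_r$ vanishes for $A\in\{\emptyset,U\}$ and is positive for all other $A\subseteq U$.*

Each ordering of $U$ gives the vector of successive increments of $f$. Since $f$ is submodular on the subsets of $U$, the sum of this vector over $A$ is at most $f(A)$, with equality for $A=\emptyset$ and $A=U$. For any other $A$, an ordering that lists $U\setminus A$ first gives the sum $f(U)-f(U\setminus A)<f(A)$. Let $\xi$ be the average over all orderings.

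*Expressions.* Every label $v$ of our instance receives a *role* $\rho(v)\in[k]$, and we set $y_v=\sigma_{\rho(v)}$. We only use scopes whose $r$th entry has role $r$.

Write the partial vectors $a\preceq y$ as $a_v=y_vz_v$ with $z_v\in\{0,1\}$. A term $h(a_s)$ then equals $f$ applied to the set of positions of $s$ at which $z=1$. An *expression* is a positive combination of such terms plus a linear function of $z$. Every expression is the restriction of a function $G$ of the form allowed in Lemma 5.

Reserve one dummy label of each role, and assume for now that the dummy variables are $0$. By filling unused positions with dummies, we can apply $f$ to any set of labels with distinct roles.

*Implications.* Let $u$ and $v$ be distinct labels with roles in $T$. By Claim 1, $\Gamma$ has a walk from $\rho(u)$ to $\rho(v)$ of length between $1$ and $k$. Place $u$ and $v$ at its ends, and fresh labels with the appropriate roles at its inner vertices.

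For each step of the walk, choose an inseparable set containing its two roles. Supply fresh labels for the other roles of that set, and take the expression of Claim 2. The sum over all steps is nonnegative, and vanishes exactly when all its non-dummy variables are equal.

The minimum of this sum over the fresh variables is therefore a function $\psi(z_u,z_v)$ with $\psi(0,0)=\psi(1,1)=0$ and $\psi(1,0),\psi(0,1)>0$. We have
$$\frac{\psi(z_u,z_v)+\psi(0,1)(z_u-z_v)}{\psi(1,0)+\psi(0,1)}=z_u(1-z_v).$$
We thus obtain an expression of constant size whose minimum over its fresh variables is $0$ if $z_u\le z_v$, and $1$ otherwise. We call it an *implication gadget*.

*The reduction.* Let $(V,\mathcal E)$ be a graph and let $1\le q\le|V|$. Create a variable $z^r$ of role $r$ for each $r\in S$, and call one of them $z^*$. For each $v\in V$, create variables $z_v^i$ and $z_v^j$ of roles $i$ and $j$. Consider the $O(|V|)$ constraints
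$$z^r=z^*\quad(r\in S),\qquad z_v^i=z_v^j\le z^*\quad(v\in V).$$
Let $\Pi$ be the sum of the implication gadgets for these constraints, using two gadgets for each equality between distinct variables.

Orient the edges arbitrarily. For an edge $uv$, let $f_{uv}$ be $f$ applied to the variables $(z^r)_{r\in S}$, $z_u^i$ and $z_v^j$. Put
$$\varphi_{uv}=\frac1\delta\Big(f_{uv}-f(S)z^*-\big(f(S\cup\{i\})-f(S)\big)z_u^i-\big(f(S\cup\{j\})-f(S)\big)z_v^j\Big).$$
When the constraints hold, $\varphi_{uv}=z_u^iz_v^j$. Define
$$\Psi=(q-1)z^*-\sum_{v\in V}z_v^i+\sum_{uv\in\mathcal E}\varphi_{uv}.$$

Assume that the constraints hold. If $z^*=0$, then $\Psi=0$. If $z^*=1$, then $\Psi=q-1-|X|+e(X)$, where $X=\{v:z_v^i=1\}$ and $e(X)$ counts the edges inside $X$. The maximum of $|X|-e(X)$ is the independence number. So $\Psi$ can be negative under the constraints exactly when the graph has an independent set of size $q$.

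Finally, let
$$G=\Psi+L_1\Pi+L_2\sum_{o\text{ dummy}}z_o .$$
Here $L_1$ is an integer exceeding $|\Psi|$ on all Boolean assignments, and $L_2$ is an integer exceeding $|\Psi+L_1\Pi|$ on all of them. Both can be computed from the coefficients and are polynomial in $|V|$.

If $G<0$, the dummies vanish, the constraints hold and $\Psi<0$. Conversely, an independent set of size $q$ gives an assignment with $\Psi<0$, which extends to the fresh variables with $\Pi=0$.

Apply Lemma 5 to $G$ and $y$. In the resulting mixture, $y$ is maximal exactly when the graph has no independent set of size $q$, and in that case $\hat{\mathbb Y}^M=\mathcal Y$.

An assignment with $G<0$ has $z^*=1$ and $X\ne\emptyset$, so it has at least two nonzero variables. Hence $H(\pm e_v)\ge0$ for every label $v$, and $\hat{\mathfrak y}=\mathcal Y$. Thus $\hat{\mathfrak y}=\hat{\mathbb Y}^M$ exactly when $y$ is maximal. Both tests are therefore coNP-hard.

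The instance has $m=O(|V|)$ labels. Under the exponential time hypothesis, Independent Set has no algorithm running in time $2^{o(|V|)}$ [14]. This proves the last assertion. ∎

**Proof of Proposition 6.** Suppose that $A$ is a delta-matroid, and let $w$ lie in the interior of a chamber. Order the labels by decreasing $|w_i|$. Let $v\in A$ be lexicographically best for agreement with the signs of $w$. This vector depends only on the chamber.

Suppose that some $u\ne v$ maximises $w\cdot u$ over $A$, and let $i$ be the first label at which $u$ and $v$ differ. Then $v_i=\operatorname{sign}w_i=-u_i$. Definition 4 supplies a label $j$ that does not precede $i$. Flipping $\{i,j\}$ in $u$ gains $2|w_i|$ if $j=i$, and at least $2|w_i|-2|w_j|>0$ otherwise. This is a contradiction.

So $H(w)=w\cdot v$ on the chamber. By Lemma 2, $\mathcal P_A$ is an exchange set, and exchange sets are supermodular.

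Now suppose that $\mathcal P_A$ is supermodular, and take $u,v,i$ as in Definition 4. Let $y$ be $u$ with label $i$ flipped. If $y\in A$, take $j=i$. Otherwise, consider the supermodular function
$$g(I)=\min_{z\in A}\ell_H^*(y_I,z),$$
and put $D=\{j\ne i:u_j\ne v_j\}$. We have $g([m])=1$. We also have $g([m]\setminus D)=0$, because $v$ agrees with $y$ outside $D$. Supermodularity gives
$$1=g([m])-g([m]\setminus D)\le\sum_{j\in D}\big(g([m])-g([m]\setminus\{j\})\big).$$
Thus $g([m]\setminus\{j\})=0$ for some $j\in D$. Since $y\notin A$, flipping label $j$ in $y$ gives an element of $A$, as required. ∎

**Proof of Corollary 7.** The credal set of a data set belongs to $\mathrm{Mix}(\mathcal F)$, where $\mathcal F$ consists of the sets $\mathcal P_A$ of the allowed types. Item 1 follows from Propositions 3, 5 and 6.

For item 2, some template is neither an exchange set nor supermodular, by Proposition 6. It remains to realise our constructions by data sets.

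In Step 2 of the proof of Proposition 3, the vector $\theta$ can be chosen rational. Indeed, it must belong to a rational polyhedron and satisfy one strict inequality.

In the proof of Lemma 5, multiply all quantities by a positive integer so that the $c_t$ and $\Lambda$ are integers and the centre of $B$ has even coordinates. Use $c_t$ repetitions of the $t$th observation, and $\Lambda$ observations in which every label is missing. Each vector $\pm2e_i$ is the sum of two elements of $\mathcal Y$, so complete observations supply the centre of $B$. The resulting data set has the required support function, up to a positive factor.

In the reduction of Proposition 5, all coefficients have polynomial magnitude and a common denominator depending only on the observation type. The data set therefore has polynomial size. ∎
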